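# A cycle inequality and a short convergence proof for the iterative algorithm of piecewise quadratic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal gradient method with step size $1/L$ for minimizing $f+g$, where $\nabla f$ is $L$-Lipschitz continuous and $g$ is proper, closed and convex. Li, Bai, Yu and Yuan proved that, if the iterates are bounded, then the steps are square summable, every accumulation point is stationary, and the squared residual falls below $\epsilon$ within $\mathcal O(1/\epsilon)$ iterations. We give a short proof of this result with a constant at least as good. We add the usual one-step estimate around a closed cycle of iterates, so that all objective values cancel. No lower bound on these values has to be assumed or derived. For the piecewise quadratic approximation (PQA) of the $L_0$ norm, with a feasible initial point and the original choice of the scaling parameter, we also replace the duality proof of boundedness by one comparison with the least-norm solution.

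**Keywords** sparse optimization, proximal gradient method, non-convex composite problem, iteration complexity

**MSC(2010)** 90C26, 90C30, 65K05

## 1 Introduction

A basic task in compressed sensing [3] is to find the sparsest solution of $Ax=b$, where $A\in\mathbb R^{m\times n}$ has full row rank. Li et al. [6] approached it by replacing the $L_0$ norm with a piecewise quadratic function. Their model, called (PQA), is an instance of

$$\min_{x\in\mathbb R^n} F(x)\equiv f(x)+g(x). \tag{1.1}$$

Throughout this paper, as in [6], $f:\mathbb R^n\to\mathbb R$ has a Lipschitz continuous gradient with constant $L>0$, and $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed and convex. The function $f$ need not be convex, and $F$ need not be bounded below.

Let $\{x^k\}$ be generated by the proximal gradient method with step size $1/L$. The main result of [6] consists of Theorems 3.5 and 3.6 there. It states that, if $\{x^k\}$ is bounded, then $\sum_k\|x^{k+1}-x^k\|^2<\infty$, every accumulation point is stationary, and

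$$\min_{0\le k\le N-1}\|L(x^{k+1}-x^k)\|^2\le\frac{2(N+1)ML^2}{N(N-1)},\qquad N\ge2. \tag{1.2}$$

In the proof, $M$ is any bound for $\sup_{k\ge0}\|x^k-x^*\|^2$, where $x^*$ is an accumulation point. That proof passes to the limit in the objective values and combines an unweighted sum of inequalities with a sum weighted by $k$. For (PQA), the boundedness hypothesis is then verified by Lagrange duality [6, Lemma 3.8].

The shortest earlier route to such results that we know telescopes the decrease of $F$ and then invokes a lower bound on $F$. It appears in [10] and [1, Theorem 10.15], and in the recent simple analysis of the difference-of-convex algorithm by Gratton and Toint [4]. Closest to our work, Kong et al. [5, Lemma 4 and Proposition 5] also compare the first iterate with an arbitrary point. Assuming $\inf F>-\infty$, they obtain a rate in terms of the distance to an optimal solution. To use these arguments under the hypotheses of [6], one must first produce a substitute for $\inf F$.

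In this paper, we remove that step by *comparing the first iterate with the last one*. The telescoping sum closes into a cycle, the objective values cancel, and what remains is

$$\sum_{k=1}^{N-1}\|x^{k+1}-x^k\|^2+\|x^N-x^1\|^2\le 2\|x^N-x^0\|^2 . \tag{1.3}$$

This holds for every run of the algorithm, bounded or not. For a bounded run, square summability and (1.2) can be read off from it.

We know of no earlier statement of (1.3), but its ingredients are familiar. The one-step estimate is [6, Lemma 3.3], a non-convex version of [2, Lemma 2.3]. We reprove it in the manner of Mairal [7, Lemma 2.3]. Cancellation around a cycle is the argument behind the cyclic monotonicity of subdifferentials [11], and iterates serve as comparison points in the convex analysis of [12].

Section 2 recalls the (PQA) model. Section 3 proves (1.3), the convergence theorem and the boundedness of the (PQA) iterates. Section 4 concludes.

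## 2 The piecewise quadratic model

We write $\|\cdot\|$ for the Euclidean norm and $X=\{x:Ax=b\}$. For a scaling parameter $t>0$, the model of [6] is

$$(\mathrm{PQA})\qquad \min_{x\in X}\ -\left\|\frac xt\right\|^2+2\left\|\frac xt\right\|_1 .$$

It has the form (1.1) with

$$f(x)=-\frac{\|x\|^2}{t^2},\qquad g(x)=\begin{cases}2\|x\|_1/t,&x\in X,\\ +\infty,&x\notin X,\end{cases}\qquad L=\frac2{t^2}. \tag{2.1}$$

When $m<n$, the set $X$ contains a line, along which the objective tends to $-\infty$. Results that assume $\inf F>-\infty$ therefore do not apply directly.

## 3 Analysis of the algorithm

Subsections 3.1 and 3.2 treat the general problem (1.1). A point $x^*$ is called *stationary* if $0\in\nabla f(x^*)+\partial g(x^*)$.

### 3.1 The iterative algorithm

Define

$$Q(x,y)=f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2+g(x).$$

**Algorithm 1.** Choose any $x^0\in\mathbb R^n$. For $k\ge0$, set

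$$x^{k+1}=\arg\min_x Q(x,x^k)=\operatorname{prox}_{g/L}\Big(x^k-\frac1L\nabla f(x^k)\Big).$$

The iteration is well defined, because the proximal mapping of a proper closed convex function is everywhere defined and single-valued [8]. The value $F(x^k)$ is finite for $k\ge1$, while $F(x^0)=+\infty$ is allowed.

### 3.2 Convergence analysis

We begin with the standard facts about one step, with their proof.

**Lemma 3.1.** *Let $z$ minimize $Q(\cdot,y)$, and put $\gamma=L(y-z)-\nabla f(y)$. Then $\gamma\in\partial g(z)$, and*

$$F(z)+\frac L2\|x-z\|^2\le F(x)+L\|x-y\|^2,\qquad\forall\,x\in\mathbb R^n. \tag{3.1}$$

*Proof.* Fix $x$ with $g(x)<\infty$, and let $\delta=g(x)-g(z)-\langle\gamma,x-z\rangle$. Expanding the square and using the convexity of $g$, we have

$$0\le Q(z+s(x-z),y)-Q(z,y)\le s\delta+\frac{Ls^2}2\|x-z\|^2,\qquad 0<s\le1,$$

with equality on the right when $s=1$. Dividing by $s$ and letting $s\to0$ gives $\delta\ge0$, so $\gamma\in\partial g(z)$. Taking $s=1$ then gives

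$$Q(z,y)+\frac L2\|x-z\|^2\le Q(x,y). \tag{3.2}$$

Next, for every $w$ we have the usual Taylor bound [9, Lemma 1.2.3]

$$|f(w)-f(y)-\langle\nabla f(y),w-y\rangle|=\left|\int_0^1\langle\nabla f(y+s(w-y))-\nabla f(y),w-y\rangle\,ds\right|\le\frac L2\|w-y\|^2.$$

Hence $F(z)\le Q(z,y)$ and $Q(x,y)\le F(x)+L\|x-y\|^2$, and (3.2) yields (3.1). □

We now close the cycle.

**Lemma 3.2.** *Every sequence generated by Algorithm 1 satisfies (1.3) for all $N\ge2$.*

*Proof.* Apply (3.1) with $(x,y)=(x^N,x^0)$, and with $x=y=x^k$:

$$\begin{aligned}
F(x^1)+\frac L2\|x^N-x^1\|^2&\le F(x^N)+L\|x^N-x^0\|^2,\\
F(x^{k+1})+\frac L2\|x^{k+1}-x^k\|^2&\le F(x^k),\qquad k=1,\dots,N-1.
\end{aligned}$$

Each of the finite numbers $F(x^1),\dots,F(x^N)$ occurs once on the left and once on the right. Add the inequalities and divide by $L/2$. □

The convergence and its rate follow together.

**Theorem 3.3.** *Let $\{x^k\}$ be generated by Algorithm 1. Suppose that $R:=\liminf_{N\to\infty}\|x^N-x^0\|$ is finite, as it is whenever $\{x^k\}$ is bounded. Then:*

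(i) $\sum_{k=1}^\infty\|x^{k+1}-x^k\|^2\le2R^2$.

(ii) *For every $N\ge2$,*

$$\min_{1\le k\le N-1}\|L(x^{k+1}-x^k)\|^2\le\frac{2L^2R^2}{N-1}. \tag{3.3}$$

(iii) *Every accumulation point of $\{x^k\}$ is stationary.*

*Proof.* Taking the lower limit in (1.3) gives (i). The smallest of the first $N-1$ terms in (i) is at most their mean, which gives (ii).

For (iii), let $x^{k_i}\to x^*$ and put $\gamma^k=L(x^k-x^{k+1})-\nabla f(x^k)$. By (i), $x^{k_i+1}\to x^*$ and $\gamma^{k_i}\to-\nabla f(x^*)$. By Lemma 3.1 and the lower semicontinuity of $g$, for every $x$,

$$g(x)\ge\liminf_{i\to\infty}\big[g(x^{k_i+1})+\langle\gamma^{k_i},x-x^{k_i+1}\rangle\big]\ge g(x^*)-\langle\nabla f(x^*),x-x^*\rangle .$$

Since $g$ is proper, $g(x^*)$ is finite, and $-\nabla f(x^*)\in\partial g(x^*)$. □

Theorem 3.3 contains [6, Theorems 3.5 and 3.6] at full strength. Adding the term $k=0$ keeps the series in (i) finite. For $x^*$ and $M$ as in (1.2), we have $R^2\le\|x^*-x^0\|^2\le M$. Thus (3.3) gives (1.2) with the same $M$, even without the factor $(N+1)/N$.

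The complexity statement also follows. We have $\gamma^k\in\partial g(x^{k+1})$ and

$$\|\nabla f(x^{k+1})+\gamma^k\|\le\|\nabla f(x^{k+1})-\nabla f(x^k)\|+L\|x^{k+1}-x^k\|\le2L\|x^{k+1}-x^k\|.$$

So, given $\epsilon>0$, one of the first $2+\lfloor2L^2R^2/\epsilon\rfloor$ iterations satisfies

$$\|L(x^{k+1}-x^k)\|^2\le\epsilon,\qquad\|\nabla f(x^{k+1})+\gamma^k\|^2\le4\epsilon . \tag{3.4}$$

This is the notion of an $\epsilon$ stationary point used in [6].

**Remark 3.4.** After the one-step estimate, a proof of (1.2) along the lines of [1, 5] has three stages:

1. Bound $F(x^k)$ from below. For example, extract an accumulation point $x^*$ and use monotonicity and lower semicontinuity to get $F(x^k)\ge F(x^*)$.
2. Telescope the decrease, which gives a rate in terms of $F(x^1)-F(x^*)$.
3. Convert this gap into a squared distance, to obtain the constant $M$.

Lemma 3.2 omits the first stage and performs the other two in one finite sum. It uses neither compactness nor the limit of $F(x^k)$, and it needs no weighted sum as in [6]. This is where the simplification lies. The proof of (iii) is the usual closedness argument of [6, 13], written out.

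### 3.3 The choice of the parameter $t$

It remains to verify the hypothesis of Theorem 3.3 for (PQA). Let $u=A^{\mathrm T}(AA^{\mathrm T})^{-1}b$ be the least-norm point of $X$. For every $y\in X$,

$$\langle u,y\rangle=b^{\mathrm T}(AA^{\mathrm T})^{-1}b=\|u\|^2. \tag{3.5}$$

The next statement is [6, Lemma 3.8]. We prove it without the dual subproblem.

**Lemma 3.5.** *Apply Algorithm 1 to (2.1), with $x^0\in X$ and a positive $t\ge\max\{2\|x^0\|,8\|u\|_1\}$. Then $\|x^k\|\le t/2$ for all $k\ge0$.*

*Proof.* The claim holds for $k=0$. Suppose that $\|x^k\|\le t/2$. For $x\in X$,

$$t^2Q(x,x^k)=\|x\|^2+p(x)+2\|x^k\|^2,\qquad\text{where } p(x)=2t\|x\|_1-4\langle x,x^k\rangle .$$

Here $p\ge0$, because $4\langle x,x^k\rangle\le2t\|x\|\le2t\|x\|_1$. Compare the minimizer $x^{k+1}$ with $u$, and use (3.5) with $y=x^k\in X$:

$$\|x^{k+1}\|^2\le\|x^{k+1}\|^2+p(x^{k+1})\le\|u\|^2+p(u)=2t\|u\|_1-3\|u\|^2\le\frac{t^2}4 .$$

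The claim follows by induction. □

**Corollary 3.6.** *Under the hypotheses of Lemma 3.5, all conclusions of Theorem 3.3 hold for (PQA), and*

$$\min_{1\le k\le N-1}\|L(x^{k+1}-x^k)\|^2\le\frac{8}{t^2(N-1)},\qquad N\ge2 .$$

*In particular, (3.4) is reached within $2+\lfloor8/(t^2\epsilon)\rfloor$ iterations.*

*Proof.* Lemma 3.5 gives $R\le t$, and $L=2/t^2$. □

## 4 Conclusions

For problem (1.1), comparing the first proximal gradient iterate with the last one gives the inequality (1.3), in which the objective function does not appear. For bounded iterates, it yields the summability and the rate of [6] at once, and stationarity follows by the usual limit. For (PQA), with a feasible initial point and $t$ chosen as in [6], boundedness follows from one comparison with the least-norm solution.

## References

1. Beck A. First-Order Methods in Optimization. Philadelphia: SIAM, 2017
2. Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci, 2009, 2: 183–202
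3. Donoho D L. Compressed sensing. IEEE Trans Inform Theory, 2006, 52: 1289–1306
4. Gratton S, Toint Ph L. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof. arXiv:2601.15970, 2026
5. Kong W, Melo J G, Monteiro R D C. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. SIAM J Optim, 2019, 29: 2566–2593 (results numbered as in arXiv:1802.03504)
6. Li Q, Bai Y, Yu C, Yuan Y-X. A new piecewise quadratic approximation approach for $L_0$ norm minimization problem. Sci China Math, 2019, 62: 185–204
7. Mairal J. Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM J Optim, 2015, 25: 829–855
8. Moreau J J. Proximité et dualité dans un espace hilbertien. Bull Soc Math France, 1965, 93: 273–299
9. Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course. Boston: Kluwer, 2004
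10. Nesterov Y. Gradient methods for minimizing composite functions. Math Program, 2013, 140: 125–161
11. Rockafellar R T. Characterization of the subdifferentials of convex functions. Pacific J Math, 1966, 17: 497–510
12. Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. Proc Int Conf Mach Learn, 2013, 28: 71–79
13. Wen B, Chen X, Pong T K. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J Optim, 2017, 27: 124–145
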